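# Generalization in IC3 for MDPs: A Dichotomy for Guard Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** PrIC3 extends IC3 to MDPs, but it takes its probabilities from an oracle and its generalizations carry no guarantee. We determine which generalizations admit efficient proof search, for lemmas that bound a probability by a constant on a guard and algorithms that use one-step queries. A number of queries polynomial in the number of variables and the size of the shortest proof suffices if and only if all chains of unions of guards have polynomial length. In that case the best invariant of the language can be computed exactly, with no oracle for probabilities, no slack in the threshold and no bound on path lengths. We also prove that the forward direction is exponentially harder than the reverse one, and give a step-bounded guarantee with slack for arbitrary languages.

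## 1 Introduction

*IC3.* IC3 [6] proves safety by assembling an inductive invariant from *lemmas*. It never unrolls the system: each solver call concerns one transition. Generalization turns a fact about one state into a lemma about a set of states, which we call its *guard*. The older Houdini algorithm [13] instead starts from all candidate lemmas and discards those that fail. The hope behind IC3 is to pay only for the lemmas that a proof needs.

*PrIC3.* Batz et al. [2] carried IC3 over to Markov decision processes (MDPs). The goal is to show that bad states are reached with probability at most $\lambda$, and a lemma bounds this probability on its guard. Their algorithm PrIC3 chooses the bounds with the help of a user-supplied oracle. With generalization, it verified models with $10^{12}$ states. Yet no generalization scheme won consistently, and they left the search for suitable ones open.

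*Towards a theory of generalization.* We settle this question, in terms of one-step queries, for *guard languages*. Their lemmas read "on $G$, the probability is at most $\delta$", where $G$ comes from a given family and $\delta$ is arbitrary. The *height* of the language is the length of the longest chain of unions of guards. Let $n$ be the number of bits describing a state and an action. Our main result (Thm. 2) is:

> MDPs that have an invariant with $k$ lemmas can be told from unsafe MDPs with $\mathrm{poly}(n,k)$ queries if and only if the height is $\mathrm{poly}(n)$. In that case, $\mathrm{poly}(n)$ queries compute the least inductive frame of the language exactly.

The condition is the one that makes Houdini polynomial on transition systems. Houdini's guarantee therefore survives the move to probabilities. The hope behind IC3 does not: a guard language admits efficient search for *short* proofs only if it admits efficient search for *all* proofs. For transition systems, this implication is false.

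*Challenge 1 (Infinite chains).* Houdini terminates because its lattice has finite height. With real bounds, even one guard gives infinite chains. We show that the best frame of a language of height $h$ is nevertheless determined by $h$ state-action pairs. This gives an exact algorithm (Thm. 1), which also handles non-constant lemmas of prescribed shapes. For explicitly listed shapes, it runs in expected polynomial time with a SAT oracle. △

*Challenge 2 (Short proofs in tall languages).* A long chain does not by itself make short proofs hard to find, since its members may need many lemmas. We show that every tall language contains either a long chain of short unions or many states with private guards. The first obstacle is Boolean. The second is probabilistic: a loop can amplify a tiny gain at one hidden state. △

*Challenge 3 (Direction).* Batz et al. argue informally that reasoning about MDPs must run backwards from the bad states. We prove a version of this claim (Thm. 3). For a list of $L$ guards, both directions take $O(L)$ queries when $\lambda=0$. For $0<\lambda<1$, the reverse direction stays polynomial, while the forward direction can need $2^{\Omega(L)}$ queries. △

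*Challenge 4 (Arbitrary languages).* Practical languages, such as all cubes, are tall. For these, a weaker guarantee remains (Thm. 4). If a short invariant proves a bound $\mu>0$, then $H$ frames for the threshold $(1+\varepsilon)\mu$ can be found without an oracle for probabilities. The cost is polynomial in $n$, the invariant's size, $H$, $1/\varepsilon$ and $\log(1/\mu)$. △

*Structure of this paper.* Sect. 2 fixes the model. Sect. 3 presents a core loop, which Sect. 4 uses to compute best frames. Sect. 5 proves the dichotomy. Sects. 6 and 7 address Challenges 3 and 4.

**Related Work.**

*Probabilistic invariants.* LT-PDR [17] and AdjointPDR [18] are later variants of IC3 that apply to MDPs, and [3] synthesizes invariants from templates and counterexamples. To our knowledge, none has a polynomial bound on its solver calls. Best frames over a partition are familiar from abstraction of MDPs [16]; our guards may overlap and be exponentially many. Minima of shifted shapes come from max-plus methods in control [1], and our rank is a variant of tropical rank [11].

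*Complexity of invariant inference.* Feldman et al. [12] introduced the Boolean query model that we extend. They proved an exponential lower bound for short CNF invariants and, strengthening [19], $\Sigma_2^p$-completeness. Our lower bounds cover every tall guard language, including languages that are easy for transition systems.

*Fixed points.* Approximate fixed points of $\ell_\infty$-contractions can be found with polynomially many evaluations [9] and in quasi-polynomial time [21]. After discounting, these results apply to listed shapes. Their bounds depend on the number of shapes, which can be exponential in the rank.

*Sampling and learning.* Our core loop is Clarkson's reweighting [10], in the form studied in [7]; see also boosting [14]. We use the sampling argument of [15], Valiant–Vazirani hashing [22], halving [20], Occam's razor [5], and the vanishing-discount argument [4]. Learning with an NP oracle goes back to [8].

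## 2 Problem Statement

Fix a finite MDP $\mathfrak M=(S,s_I,\mathrm{Act},P)$ in which every state has an enabled action, bad states $B\subseteq S$, and a threshold $\lambda$. State-action pairs are encoded by $n$ bits. A *frame* is a map $F\colon S\to[0,1]$. For a distribution $\nu$ on $S$, write $\nu(F)=\sum_{s}\nu(s)F[s]$.

The Bellman operator is given by $\Phi(F)[s]=1$ on $B$ and $\Phi(F)[s]=\max_a P(s,a,\cdot)(F)$ elsewhere, where $a$ ranges over enabled actions. Its least fixed point is the maximal probability of reaching $B$. The MDP is *safe* if this probability is at most $\lambda$ at $s_I$. A frame is *inductive* if $\Phi(F)\le F$, and an *invariant* if also $F[s_I]\le\lambda$. Every invariant proves safety.

**Definition 1 (Rows and queries).** A *row* is a triple $(s,a,\nu)$ of a state, an action and a distribution. The rows of $\mathfrak M$ are the triples $(s,a,P(s,a,\cdot))$ with $a$ enabled at $s$. A frame $F$ *satisfies* $(s,a,\nu)$ if $F[s]\ge\nu(F)$, and *violates* it otherwise. A *query* names an arbitrary set of rows. It is answered by some row of $\mathfrak M$ in that set, or by "none" if there is no such row. △

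A frame that is $1$ on $B$ is inductive iff it satisfies all rows of $\mathfrak M$. An *inductivity query* asks for a row violated by a given frame. Relative inductivity checks and successor computations, as in PrIC3, can also be expressed by queries.

Algorithms know $S,\mathrm{Act},s_I,B,\lambda$, learn $P$ only through queries, and must work for all valid answers. For statements about running time, we use the *symbolic setting*: circuits decide $B$ and enabledness, and list the successors and rational probabilities of each state-action pair.

**Definition 2 (Languages).** A *shape* is a map $f\colon S\to[0,1]$. A *language* $\mathcal L$ is a finite nonempty set of shapes. *Offsets* $\delta\in[0,1]^{\mathcal L}$ define the *$\mathcal L$-frame*
$$F_\delta[s]=1\ \text{ for } s\in B,\qquad F_\delta[s]=\min\Bigl(1,\ \min_{f\in\mathcal L}\bigl(f(s)+\delta_f\bigr)\Bigr)\ \text{ for } s\notin B .$$
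Its *lemmas* are the pairs $(f,\delta_f)$ with $\delta_f<1$. A *guard* is a nonempty set $G\subseteq S$, identified with the shape that is $0$ on $G$ and $1$ elsewhere. A *guard language* consists of guards. △

Let $X$ be a finite set of rows. The offsets whose frames satisfy $X$ form a compact set that contains the all-ones vector and is closed under minima. Hence there is a least $\mathcal L$-frame $\mathrm{Best}(X)$ satisfying $X$. It is monotone in $X$. Taking all rows of $\mathfrak M$ gives the least inductive $\mathcal L$-frame $F^*$. The language contains an invariant iff $F^*[s_I]\le\lambda$.

> **Problem.** Given $\mathcal L$ and $k$, accept if some $\mathcal L$-frame with at most $k$ lemmas is an invariant, and reject if $\mathfrak M$ is unsafe.

Let $Q_{\mathcal L}(k)$ be the least worst-case number of queries with which a randomized algorithm solves this problem with probability at least $2/3$. The algorithm may use frames outside $\mathcal L$ and unlimited computation, and may answer arbitrarily on all other instances. Lower bounds on $Q_{\mathcal L}$ thus carry over to all larger languages.

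**Definition 3 (Height).** A *ladder* of length $h$ consists of states $x_1,\dots,x_h$ and guards $G_1,\dots,G_h$ with $x_i\in G_i$ and $x_j\notin G_i$ for $j<i$. The *height* of a guard language is the length of its longest ladder. △

Equivalently, the height is the largest number of strict inclusions in a chain of unions of guards, such as $\emptyset\subsetneq G_h\subsetneq G_h\cup G_{h-1}\subsetneq\cdots$.

**Recovery Statement 1.** *For $\lambda=0$ and a guard language of height $h$, the existence of an invariant can be decided with $h+1$ queries.*

*Example 1.* Cubes with at most $w$ literals have height at most $(2n+1)^w$. There are exponentially many XOR constraints, but their height is at most $n+1$, because the states of a ladder are affinely independent. Single states, and hence arbitrary cubes, have height $|S|$. △

## 3 The Core Algorithm

The core loop fits a frame to a random sample of rows, and then makes the rows it violates more likely to be drawn. The result is a list of frames, a *committee*, in which each row is violated by few members.

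### 3.1 Drawing and Fitting

Given at most $T$ frames, let the *weight* of a row $e$ be $w(e)=2^{c(e)}$, where $c(e)$ counts the frames that violate $e$. Let $W$ be the total weight of the rows of $\mathfrak M$. Hashing gives the following (App. A.1).

**Lemma 1.** *Two queries suffice to draw either a row of $\mathfrak M$ or a blank, such that each row $e$ has probability at least $w(e)/(8(n+T+1)W)$. The outcome does not depend on which valid answers are given.*

**Definition 4 (Fitters).** A *fitter* maps a finite set of rows to a frame satisfying them, or fails. It has *capacity* $\kappa$ if, for every distribution on rows and blanks and every $m\ge1$, the frame fitted to $m$ independent draws violates a further independent draw with probability at most $\kappa/m$. Blanks and failures count as no violation. △

### 3.2 Building a Committee

**Algorithm 1:** $\mathsf{Committee}(\mathsf{Fit},\kappa,g)$, for integers $\kappa,g\ge1$

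1. Set $T\leftarrow 2g(n+2)$ and $m\leftarrow 32g\kappa(n+T+1)$.
2. For $t=1,\dots,T$:
   - draw $m$ times by Lem. 1, with the weights given by $F^1,\dots,F^{t-1}$;
   - let $F^t$ be the frame fitted to the drawn rows; if $\mathsf{Fit}$ fails, return *fail*.
3. Ask for a row violated by at least $T/g$ of these frames.
4. If there is none, return $F^1,\dots,F^T$. Otherwise, start afresh.

**Lemma 2.** *Let $\mathsf{Fit}$ have capacity $\kappa$. Alg. 1 stops after $O(\kappa g^3n^2)$ queries in expectation. Unless $\mathsf{Fit}$ fails, every row of $\mathfrak M$ is violated by fewer than $T/g$ of the returned frames.*

*Proof.* Line 3 checks the second claim. One attempt takes at most $2mT+1=O(\kappa g^3n^2)$ queries, so it remains to bound the probability of a restart.

Let $W_t$ be the total weight after round $t$, kept constant after a failure. Then $W_t-W_{t-1}$ is the old weight of the rows violated by $F^t$. Given the past, the draws in round $t$ are independent with a common distribution $\pi$. The violated rows have expected $\pi$-mass at most $\kappa/m$. By Lem. 1, their expected weight is at most
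$$8(n+T+1)W_{t-1}\cdot\kappa/m=W_{t-1}/(4g).$$
Since $W_0\le2^n$, we obtain $\mathbb E[W_T]\le 2^ne^{T/(4g)}\le2^{2n+2}$. A restart requires a row of weight at least $2^{T/g}=2^{2n+4}$. By Markov's inequality, it has probability at most $1/4$. ∎

## 4 Computing the Best Frame

### 4.1 The Rank of a Language

A *demand* $(x,v)\in S\times[0,1]$ asks that $F[x]\ge v$. For a finite set $U$ of demands, put
$$\delta^U_f=\max\bigl(\{0\}\cup\{v-f(x)\mid(x,v)\in U\}\bigr).$$
If $U$ mentions no bad state, then $F_\delta$ meets all demands iff $\delta\ge\delta^U$. So $\mathrm{hull}(U)=F_{\delta^U}$ is the least $\mathcal L$-frame that meets them.

**Definition 5 (Rank).** The *rank* of $\mathcal L$ is the least $r\ge1$ such that every finite $U$ has a subset $U'$ with $|U'|\le r$ and $\delta^{U'}=\delta^U$. △

**Lemma 3.** *The rank is at most $|\mathcal L|$. For a guard language, it is at most the height.*

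*Proof.* For the first claim, keep one maximizing demand per shape. For the second, shrink $U$ until removing any demand lowers some offset. List the demands as $(x_i,v_i)$ with $v_1\ge v_2\ge\cdots$, and let $G_i$ be a guard whose offset drops when the $i$th demand is removed. Then $x_i\in G_i$, and all other demands on $G_i$ have values below $v_i$. Hence $x_j\notin G_i$ for $j<i$, which gives a ladder. ∎

### 4.2 Few Rows Suffice

Rows are harder than demands, because what a row demands depends on the frame itself. Moreover, a fixed point for a subset of the rows need not be their *least* fixed point. Discounting removes this ambiguity.

**Lemma 4.** *Let $\mathcal L$ have rank at most $r$. Every finite set $X$ of rows has a subset $X'$, called a basis, with $|X'|\le r$ and $\mathrm{Best}(X')=\mathrm{Best}(X)$.*

*Proof.* Discard the rows that start in $B$, as all $\mathcal L$-frames satisfy them. For $Y\subseteq X$ and $0<\theta<1$, define
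$$\Psi_{Y,\theta}(F)=\mathrm{hull}\{(s,\theta\,\nu(F))\mid(s,a,\nu)\in Y\}.$$
By the formula for $\delta^U$, this operator on frames is monotone and $\theta$-Lipschitz in the maximum norm. It thus has a unique fixed point $F_{Y,\theta}$, which is an $\mathcal L$-frame.

We claim that $F_{Y,\theta}\to\mathrm{Best}(Y)$ as $\theta\to1$. We have $\Psi_{Y,\theta}(\mathrm{Best}(Y))\le\mathrm{Best}(Y)$, and iterating gives $F_{Y,\theta}\le\mathrm{Best}(Y)$. Conversely, $F_{Y,\theta}[s]\ge\theta\,\nu(F_{Y,\theta})$ for every row in $Y$. The $\mathcal L$-frames form a compact set, so every limit point is an $\mathcal L$-frame satisfying $Y$. It is therefore at least $\mathrm{Best}(Y)$, which proves the claim.

Now apply Def. 5 to the demands defining $\Psi_{X,\theta}(F_{X,\theta})$. This gives $X_\theta\subseteq X$ with $|X_\theta|\le r$ and $\Psi_{X_\theta,\theta}(F_{X,\theta})=F_{X,\theta}$. By uniqueness, $F_{X_\theta,\theta}=F_{X,\theta}$. Some set $X'$ occurs as $X_\theta$ along a sequence $\theta\to1$. Taking limits yields $\mathrm{Best}(X')=\mathrm{Best}(X)$. ∎

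In particular, if the language contains no invariant, then $r$ rows witness this, however long the paths to $B$ are.

### 4.3 Finding the Best Frame

Call a guard language *effective* if one can decide in polynomial time whether some guard contains a given state and avoids a given list of states. XOR constraints are effective by Gaussian elimination.

**Theorem 1.** *Given a bound $r$ on the rank of $\mathcal L$, the least inductive $\mathcal L$-frame $F^*$ can be computed exactly*

1. *with $O(r^4n^2)$ queries in expectation;*
2. *deterministically with $O(r^2b)$ inductivity queries and unlimited computation, if all rows of $\mathfrak M$ come from a known set of at most $2^b$ rows, where $b\ge1$;*
3. *in the symbolic setting, with a SAT oracle, in expected time polynomial in $r$ and the input size, if the shapes are listed as circuits or $\mathcal L$ is an effective guard language.*

*Proof.* (1) We first show that $\mathrm{Best}$ has capacity $r$. Among any $m+1$ draws, fix at most $r$ positions that form a basis. Omitting any other position leaves the best frame unchanged, so the omitted draw is satisfied. By symmetry, the last draw is violated by the best frame of the others with probability at most $r/(m+1)$.

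Run $\mathsf{Committee}(\mathrm{Best},r,r)$. Every $F^t$ is at most $F^*$. Fix a basis of all rows of $\mathfrak M$. Each of its at most $r$ rows is violated by fewer than $T/r$ frames. So some $F^t$ satisfies the whole basis, and hence equals $F^*$. Any inductive $F^t$ equals $F^*$, so $T$ further queries identify it.

(2) Let $E$ be the known set of rows. Start with $V=\{\mathrm{Best}(X)\mid X\subseteq E,\ |X|\le r\}$. Then $|V|\le2^{(b+1)r}$, and $F^*\in V$ by Lem. 4. While $V\ne\emptyset$, call a row of $E$ *light* if fewer than $|V|/(r+1)$ frames of $V$ violate it. Let $C$ be the best frame of the light rows, and ask whether $C$ is inductive.

- If a violated row is returned, it is not light. Remove from $V$ all frames that violate it. This does not remove $F^*$.
- If $C$ is inductive, remove all $F\ge C$. These include all frames that satisfy a basis of the light rows, so there are at least $|V|/(r+1)$ of them. If $F^*$ is removed, then $F^*\ge C\ge F^*$.

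Each query removes at least a $1/(r+1)$ fraction of $V$. So $V$ is empty after $O(r^2b)$ queries, and $F^*$ is the least of the inductive candidates $C$.

(3) The algorithm from (1) can be implemented with a SAT oracle; see App. A.2. ∎

If $F^*[s_I]>\lambda$, the MDP may still be safe. Completeness is recovered by enlarging the language.

**Corollary 1.** *There is a sound and complete SAT-based procedure for safety of symbolic MDPs with the following property. If some invariant consists of constant bounds on cubes with at most $w$ literals, it finds an invariant in expected time polynomial in $n^w$ and the input size.*

*Proof.* Apply Thm. 1(3) to cubes with at most $0,1,2,\dots$ literals, and stop once $F^*[s_I]\le\lambda$. The last language contains all single states, so there $F^*$ is the least fixed point of $\Phi$. ∎

*Example 2.* Shapes also capture piecewise linear generalization with prescribed slopes. In the Chain benchmark of [2], a counter makes $N$ steps, each failing with probability $q$. Let $x$ count the remaining steps, and put $\beta=(1+\varepsilon)q/(1-q)$ and $\varphi(x)=1-e^{-\beta x}$. Take tangents to $\varphi$ at $\lceil\beta N/\ln(1+\varepsilon)\rceil+1$ equally spaced points from $0$ to $N$. A tangent of slope $\alpha$ is a lemma of shape $\min(1,\alpha x)$. Let $F\ge\varphi$ be the resulting frame.

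Suppose $x\ge1$ and $F[x]<1$. The lowest tangent at $x$ touches $\varphi$ at a neighbouring point, so its slope satisfies $\alpha\ge\varphi'(x)/(1+\varepsilon)\ge q(1-F[x])/(1-q)$. Since $F[x-1]\le F[x]-\alpha$, we get $q+(1-q)F[x-1]\le F[x]$. Hence $F$ is inductive. For $N=10^{12}$ and failure probability $0.394$, the choice $\varepsilon=0.01$ proves the threshold $0.4$ with 52 shapes. △

## 5 Dealing with Tall Languages

In the MDPs below, every state has an *idle* action, which stays put with probability one. Every frame satisfies idle rows. States that we do not mention have no other action.

**Missing rows are hard to find.**

**Lemma 5.** *Let $e_1,\dots,e_N$ be distinct non-idle rows of $\mathfrak M$, and let $\mathfrak M_i$ be $\mathfrak M$ without $e_i$. An algorithm that rejects $\mathfrak M$ and accepts every $\mathfrak M_i$, each with probability at least $2/3$, needs at least $N/3$ queries.*

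*Proof.* Answer each query by the first matching row in a fixed order. Fix the coin tosses of an algorithm with $q$ queries. Its run on $\mathfrak M$ receives at most $q$ rows. Unless $e_i$ is among them, its run on $\mathfrak M_i$ is identical. For uniformly random $i$, the acceptance probabilities on $\mathfrak M$ and $\mathfrak M_i$ thus differ by at most $q/N$. ∎

**The tree construction.** Let $d\ge1$. Suppose we have $2^{d+1}$ states, each with a *private* guard that contains it and none of the others. Make one of them bad. Name the others by the binary words of length at most $d$, with the empty word as $s_I$.

An inner word $u$ moves to $u0$ and $u1$ with probability $1/2$ each. A leaf moves to the bad state with probability $p>0$, and to $s_I$ otherwise. This MDP $\mathfrak T$ reaches $B$ with maximal probability one.

Let $\mathfrak T_y$ lack the non-idle row of leaf $y$. For $0<\beta\le1$, define on the words
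$$F_y[u]=\begin{cases}\beta\,(1-2^{|u|-d}),&u\text{ a prefix of }y,\\ \beta,&\text{otherwise.}\end{cases}$$
These values are realized by the $d+1$ private guards of the prefixes of $y$ and, if $\beta<1$, the *trivial guard* $S$ with offset $\beta$. All inner rows hold with equality. The row of a leaf other than $y$ holds iff
$$p+(1-p)\,\beta\,(1-2^{-d})\le\beta .$$
So $F_y$ is an invariant of $\mathfrak T_y$ with at most $d+2$ lemmas in both of the following variants:

- **(i)** $\beta=p=1$ and $\lambda=1-2^{-d}$. The trivial guard is not needed.
- **(ii)** Any $\lambda\in(0,1)$, with $\beta=\lambda$ and $p=\lambda2^{-d}$.

**Every tall language is hard.**

**Lemma 6.** *Let $\mathcal G$ be a guard language of height $h$, and let $d\ge1$. Then*
$$Q_{\mathcal G}(d+2)\ge 2^d/3\qquad\text{or}\qquad Q_{\mathcal G}(2^{d+1})\ge(h-1)/3 .$$
*If $S\in\mathcal G$, this holds even when $\lambda\in(0,1)$ is fixed and only MDPs with maximal reachability probability one must be rejected.*

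*Proof.* Fix a ladder of length $h$. For each $i\ge2$, scan $j=i,\dots,h$, and select $j$ whenever $x_j$ lies in no previously selected guard. Let $K_i$ be the set of selected indices.

For $j<j'$ in $K_i$, the selection rule gives $x_{j'}\notin G_j$, and the ladder gives $x_j\notin G_{j'}$. So the selected states have private guards. If some $|K_i|\ge2^{d+1}$, the tree construction and Lem. 5 give the first inequality. We use variant (ii) if $S\in\mathcal G$, and variant (i) otherwise.

Now suppose that all $|K_i|<2^{d+1}$. Consider the deterministic path $x_h\to\cdots\to x_1$ with $s_I=x_h$ and $B=\{x_1\}$. It reaches $B$ with probability one. The guards selected by $K_i$ cover $x_i,\dots,x_h$ and avoid $x_1,\dots,x_{i-1}$. Give them offset $0$. The resulting frame is $0$ at $s_I$ and violates only the row from $x_i$ to $x_{i-1}$. Lem. 5, applied to these $h-1$ rows, gives the second inequality for every $\lambda<1$. ∎

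**Theorem 2 (Dichotomy).** *For each $n\ge2$, let $\mathcal G_n$ be a guard language of height $h_n$ on at most $2^{n-1}$ states. The following are equivalent:*

1. *$Q_{\mathcal G_n}(k)$ is bounded by a polynomial in $n$ and $k$.*
2. *$h_n$ is bounded by a polynomial in $n$.*
3. *The least inductive $\mathcal G_n$-frame can be computed exactly with $\mathrm{poly}(n)$ queries in expectation.*

*If every $\mathcal G_n$ contains the trivial guard, the equivalence persists when, in (1), $\lambda\in(0,1)$ is fixed and only MDPs with maximal reachability probability one must be rejected.*

*Proof.* Lem. 3 and Thm. 1 show that (2) implies (3). Given (3), run the algorithm for at most three times its expected query bound, and accept iff it finishes with $F^*[s_I]\le\lambda$. This gives (1).

Assume (1), say $Q_{\mathcal G_n}(k)\le(nk)^c$. Put $d=\lceil(c+1)\log_2n\rceil$. For large $n$ we have $2^d/3>(n(d+2))^c$, so the first alternative of Lem. 6 fails. The second yields
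$$h_n\le1+3\,(n2^{d+1})^c\le1+3\,(4n^{c+2})^c .$$
The last sentence of the theorem follows from the last sentence of Lem. 6. ∎

**The dichotomy is probabilistic.** Let $\mathcal G_{\rm pt}$ consist of all single states and the trivial guard. This is the language of PrIC3 without generalization, extended by just one generalized lemma.

**Recovery Statement 2.** *For $\lambda=0$ and $\mathcal G_{\rm pt}$, our problem can be solved with $k+1$ queries.*

**Corollary 2.** *Fix a rational $\lambda\in(0,1)$ and let $|S|=2^{d+1}$. Telling MDPs with a $\mathcal G_{\rm pt}$-invariant of at most $d+2$ lemmas from MDPs with maximal reachability probability one needs at least $|S|/6$ queries. In the symbolic setting, this task is $\Sigma_2^p$-hard.*

*Proof.* Variant (ii) and Lem. 5 give the query bound. For hardness, take a formula $\exists y\in\{0,1\}^d\,\forall z\,\psi(y,z)$. Replace the non-idle action of each leaf $y$ of $\mathfrak T$ by one copy per $z$, enabled iff $\psi(y,z)$ is false. This MDP has circuits of polynomial size. If $y$ witnesses the formula, then $F_y$ is an invariant. If the formula is false, every leaf keeps a copy, and the maximal probability is one. ∎

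So for this language, even randomized polynomial-time algorithms with unrestricted SAT calls fail, unless the polynomial hierarchy collapses.

## 6 Forward Frames

In reverse IC3, a lemma declares its guard unable to reach $B$. In forward IC3, a lemma excludes its guard from the invariant. The quantitative counterpart of the latter replaces the minimum by a maximum. A *forward frame* over guards $G_1,\dots,G_L$ is $1$ on $B$, and elsewhere
$$F[s]=\max\bigl(\{0\}\cup\{\delta_j\mid s\in G_j\}\bigr).$$
Its zero set is a conjunction of $\neg B$ and some of the clauses $\neg G_j$.

**Recovery Statement 3.** *For $\lambda=0$, the existence of a forward invariant can be decided with $L+1$ queries.*

By Thm. 1, reverse frames over $L$ guards take $\mathrm{poly}(L,n)$ queries for every $\lambda$. Forward frames do not, even if no number involved is exponentially small.

**Theorem 3.** *Fix a rational $\lambda\in(0,1)$. For every $d\ge1$, there are $2d$ guards on $2^{d+1}$ states such that telling MDPs with a forward invariant from MDPs with maximal reachability probability one needs at least $2^d/3$ queries. In the symbolic setting, this task is $\Sigma_2^p$-hard. Both claims hold with offsets restricted to multiples of $\lambda/d$.*

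*Proof.* The states are the binary words of length at most $d$ and one bad state. The root $s_I$ moves to the bad state with probability $p=\lambda/(2d)$, and otherwise to a uniformly random child. Every other word moves to a uniformly random neighbour in the tree. This walk reaches $B$ almost surely. Add idle actions as before.

For $1\le j\le d$ and $c\in\{0,1\}$, let $G_{j,c}=\{u\mid |u|<j\text{ or }u_j\ne c\}$. Given a leaf $y$, assign offset $\lambda(1-(j-1)/d)$ to $G_{j,y_j}$, and offset $0$ to the other guards. The resulting forward frame is
$$F_y[u]=\lambda\,(1-\ell(u)/d),$$
where $\ell(u)$ is the length of the longest common prefix of $u$ and $y$. We check the rows.

- If $u$ is not a prefix of $y$, all its neighbours have the same value as $u$.
- If $u$ is a nonempty proper prefix of $y$, its neighbours have $\ell$-values $\ell(u)-1$, $\ell(u)$ and $\ell(u)+1$. Its row holds with equality.
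- At the root, $p+(1-p)(\lambda-\lambda/(2d))\le\lambda$.

So $F_y$ violates only the row of $y$, and $F_y[s_I]=\lambda$. Lem. 5 gives the query bound. The modification of the leaves from Cor. 2 gives hardness. ∎

## 7 Strengthening with Arbitrary Languages

The hard instances have exponentially long paths or exponentially little slack. We now bound the depth and allow slack. Frames $F_0,\dots,F_H$ satisfy the *PrIC3 invariants* [2] if $F_0=\Phi(\mathbf 0)$, all $F_i[s_I]\le\lambda$, and
$$F_i\le F_{i+1}\quad\text{and}\quad\Phi(F_i)\le F_{i+1}\qquad\text{for } i<H.$$
They bound the probability of reaching $B$ within $H$ steps by $\lambda$. Establishing them is the task for which PrIC3 consults its oracle.

**Theorem 4.** *Let $\mathcal F$ be any set of at most $2^\ell$ frames that are $1$ on $B$. Let $\ell,H\ge1$ and $\mu,\varepsilon\in(0,1]$, and put $g=\lceil4H\log_2(4/(\varepsilon\mu))/\varepsilon\rceil$. With $O(\ell g^3n^2)$ queries in expectation, one can either*

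- *establish that no inductive $F\in\mathcal F$ has $F[s_I]\le\mu$, or*
- *construct $F_0,\dots,F_H$ satisfying the PrIC3 invariants for $\lambda=(1+\varepsilon)\mu$.*

*If $\mathcal F$ is indexed by $\ell$-bit strings from which frames can be evaluated in polynomial time, then in the symbolic setting this takes expected time polynomial in $\ell$, $g$ and the input size, with a SAT oracle.*

*Proof.* Let $\mathsf{Fit}(X)$ be the first $F\in\mathcal F$ that satisfies $X$ and has $F[s_I]\le\mu$. It fails if there is none, which establishes the first outcome. In the symbolic setting, this is an NP search.

The probability that some frame with violation probability above $x$ satisfies $m$ independent draws is at most $\min(1,2^\ell e^{-mx})$. Integrating over $x\ge0$ shows that $\mathsf{Fit}$ has capacity $\ell+1$.

Run $\mathsf{Committee}(\mathsf{Fit},\ell+1,g)$, and suppose it returns $F^1,\dots,F^T$. Put $\zeta=\varepsilon\mu/2$ and $\rho=(2/\zeta)^{1/g}$, and define
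$$A[s]=\prod_{t=1}^T\bigl(F^t[s]+\zeta\bigr)^{1/T}.$$
Consider a row $(s,a,\nu)$ of $\mathfrak M$. The ratio $(\nu(F^t)+\zeta)/(F^t[s]+\zeta)$ is at most $1$ if $F^t$ satisfies the row. For the fewer than $T/g$ other indices, it is at most $2/\zeta$. Hölder's inequality gives
$$\nu(A)\le\prod_{t=1}^T\bigl(\nu(F^t)+\zeta\bigr)^{1/T}\le\rho\,A[s].\tag{$*$}$$
Return $F_0=\Phi(\mathbf 0)$ and the expressions $F_i=\min(1,\rho^iA)$ for $1\le i\le H$. Since $A\ge1$ on $B$, we have $F_0\le A$. So the frames increase, and $(*)$ yields $\Phi(F_i)\le F_{i+1}$. Finally, $\rho^H\le2^{\varepsilon/4}\le1+\varepsilon/4$, and therefore
$$F_i[s_I]\le(1+\varepsilon/4)(1+\varepsilon/2)\,\mu\le(1+\varepsilon)\,\mu .\qquad∎$$

**From frames to an invariant.** Suppose a map $D\colon S\to\{0,\dots,H\}$ is known that strictly decreases along all transitions of non-idle rows outside $B$. Then $(*)$ shows that $s\mapsto\min(1,\rho^{D(s)}A[s])$ is an invariant for $(1+\varepsilon)\mu$.

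**Depth and slack must be paid for.** The path from Lem. 6 with $H$ rows forces $\Omega(H)$ queries for $\mu=1/4$ and $\varepsilon=1$. Variant (i) of the tree forces $\Omega(1/\varepsilon)$ queries for $\varepsilon=2^{-d}$, $\mu=1-\varepsilon$ and $H=d+1$. In both cases, $\mathcal F$ consists of the frames exhibited there, and $\ell$ and $n$ are logarithmic in the lower bound.

## 8 Conclusion

For guard languages and one-step queries, height decides whether short proofs for MDPs can be found efficiently. Polynomial height permits exact inference without an oracle for probabilities. Otherwise, no generalization strategy is polynomial in the proof size, although bounded depth and slack restore a guarantee. We have not implemented the algorithms, and our exponents are not optimized. For general shapes we proved that polynomial rank is sufficient; whether it is also necessary remains open.

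## A Omitted Proofs

### A.1 Proof of Lemma 1

Give each row $e=(s,a,\nu)$ of $\mathfrak M$ the *tickets* $(s,a,i)$ with $0\le i<w(e)$. These are $W$ distinct strings of $n+T$ bits. Choose $j\in\{1,\dots,n+T+1\}$ uniformly, and a uniformly random affine map $\eta\colon\{0,1\}^{n+T}\to\{0,1\}^j$ over $\mathrm{GF}(2)$.

Ask for a row that owns a ticket with $\eta$-value zero, and then for a second such row. Output the row if it is unique, and a blank otherwise. The outcome is determined by $\eta$.

One value of $j$ satisfies $2W\le2^j<4W$. For that value, pairwise independence shows that a given ticket is the only one mapped to zero with probability at least
$$2^{-j}\bigl(1-(W-1)2^{-j}\bigr)\ge\frac1{8W}.$$
These events are disjoint. Summing over the tickets of $e$ and accounting for the choice of $j$ gives the bound. If the frames can be evaluated in polynomial time, both queries are NP searches in the symbolic setting. ∎

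### A.2 Proof of Theorem 1(3)

By A.1, it suffices to compute $\mathrm{Best}(X)$ for a listed set $X$, in a form that can be evaluated in polynomial time. We may assume that no row of $X$ starts in $B$.

In both cases, we describe $\mathrm{Best}(X)$ by the least element of a set of vectors with a polynomial-time membership test. We show that this vector is also the least element of a rational polytope with a description of polynomial size. It is then a vertex and has polynomial bit length. So binary search on each coordinate with a SAT oracle finds it.

*Listed shapes.* Let $\delta^*$ be the least offset vector whose frame satisfies $X$. For each successor $s'$ occurring in $X$, choose a term $\tau_{s'}(\delta)$ of the form $1$ or $f(s')+\delta_f$ that equals $F_{\delta^*}[s']$ at $\delta^*$. For bad states, choose $1$. Consider the polytope of all $\delta\in[0,1]^{\mathcal L}$ with
$$f(s)+\delta_f\ge\sum_{s'}\nu(s')\,\tau_{s'}(\delta)\qquad\text{for all } f\in\mathcal L \text{ and } (s,a,\nu)\in X .$$
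It contains $\delta^*$. Since $\tau_{s'}(\delta)\ge F_\delta[s']$, each of its points defines a frame satisfying $X$. So $\delta^*$ is its least element.

*Effective guard languages.* Let $Y$ be the set of non-bad states occurring in $X$. View a vector $u\in[0,1]^Y$ as a set of demands. For $s\notin B$, the value $\mathrm{hull}(u)[s]$ is the least $v\in\{0\}\cup u(Y)$ such that some guard contains $s$ and avoids $\{y\mid u(y)>v\}$. If there is no such $v$, the value is $1$. Hence hulls can be evaluated in polynomial time.

Call $u$ *admissible* if $\mathrm{hull}(u)$ agrees with $u$ on $Y$ and satisfies $X$. Let $u^*$ be the restriction of $\mathrm{Best}(X)$ to $Y$. The frame $\mathrm{hull}(u^*)$ is at most $\mathrm{Best}(X)$ and agrees with it on $Y$. It thus satisfies $X$ and equals $\mathrm{Best}(X)$. So $u^*$ is the least admissible vector.

Consider the polytope of all $u\in[0,1]^Y$ such that

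- $u$, extended by $1$ on $B$, satisfies $X$;
- $u(y)\le u(y')$ whenever $u^*(y)\le u^*(y')$;
- $u(y)=1$ whenever $u^*(y)=1$.

It contains $u^*$. Each of its points has the form $\chi\circ u^*$ for a monotone $\chi\colon[0,1]\to[0,1]$ with $\chi(1)=1$. Applying $\chi$ to the offsets shows that $\chi\circ\mathrm{Best}(X)$ is a frame of the guard language. This frame satisfies $X$, so $\chi\circ u^*\ge u^*$. Hence $u^*$ is the least element of the polytope. ∎

### A.3 Proofs of the Recovery Statements

Call a set *closed* if it avoids $B$ and contains all successors of its states. For $\lambda=0$, the zero set of an invariant is closed and contains $s_I$. Conversely, the frame that is $0$ on such a set and $1$ elsewhere is an invariant. We may assume $s_I\notin B$.

*Statement 1.* Start with all guards, and let $Z$ be their union minus $B$. While some row leads from a state $s\in Z$ out of $Z$, delete all guards containing $s$. By induction, no guard with offset $0$ in an inductive frame is deleted. The union shrinks strictly, hence at most $h$ times. An invariant exists iff the final $Z$ contains $s_I$.

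*Statement 2.* The zero set of a frame with at most $k$ lemmas is either $S\setminus B$ or has at most $k$ states. One query tests whether $S\setminus B$ is closed; if so, accept. Otherwise, collect states reachable from $s_I$, one per query. Accept if the collection becomes closed. Reject if it meets $B$ or exceeds $k$ states.

*Statement 3.* Start with all guards that avoid $s_I$, and let $Z$ be the set of non-bad states outside them. Then $Z$ is contained in the zero set of every forward invariant. If a row leads from $Z$ to a bad state, no forward invariant exists. If a row leads from $Z$ to a non-bad state outside $Z$, delete the guards containing that state, which preserves the containment. If no row leaves $Z$, then $Z$ is closed and yields an invariant. Every query but the last deletes a guard. ∎
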